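\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\off}{\mathrm{off}}
\title{A Short Proof of Observability for Joint Steering and Extrinsic Calibration\\[0.4em]\large Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This report gives a short proof of Mishra's observability theorem for a planar bicycle-model vehicle with unknown pose, LiDAR extrinsics, and steering bias. The wheelbase, inputs, and reference pose are known, the true steering angle lies in $(-\pi/2,\pi/2)$, and moving segments have nonzero speed. The seven-state observability matrix then has rank $3$ at rest, $5$ on a straight line, $6$ on an arc, and $7$ when a line and an arc are combined. We obtain all four ranks, with explicit nullspace bases, from one time derivative of the measurement written as a complex number. No matrix is expanded or row-reduced. The same derivative recovers the state in closed form from any two moving segments of different curvature, which proves local weak observability directly.
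\end{abstract}

\section{Introduction}
A vehicle that calibrates itself from LiDAR odometry has to separate three unknowns: where it is, how the sensor is mounted, and how far the steering zero is displaced. Whether it can do so depends on how it is driven. For the seven-state model used in~\cite{online}, Mishra~\cite{mishra} identified the unobservable directions of straight, circular, and stationary motion, and found that a line and an arc together leave none. That derivation works in the framework of Hermann and Krener~\cite{hk}. It expands two orders of Lie derivatives into a $9\times7$ trigonometric matrix and reports the computed nullspace for each motion.

This report replaces those computations with one observation. Per unit vehicle speed, the velocity of the sensor in its own frame is an affine function of the path curvature. The intercept gives the extrinsic yaw and the slope gives the extrinsic translation, so two curvatures determine both. The unobservable directions of a single moving segment are the changes of calibration that preserve its curvature and this velocity, together with the change of pose that preserves the measurement.

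The ingredients have precedents. The affine relation is the velocity form of the classical hand--eye constraint, and complex notation is standard in planar kinematics. For known robot motions, Andreff, Horaud, and Espiau~\cite[Lemma~2]{andreff} showed that an in-plane translation and a planar motion with nontrivial rotation determine the hand--eye transform up to height. Censi et al.~\cite{censi} studied observability and joint odometry--sensor calibration for differential drives, and Kallasi et al.~\cite{kallasi} calibrated the steering offset and sensor pose of a tricycle from circular segments. These works use finite displacements and other sets of unknowns. Treating the measured rotation before the translation comes from that line of work. Replacing the Lie derivatives by a few functions that generate them all is the basis-function idea of Guo and Roumeliotis~\cite{guo}. The contribution here is the short derivation of the complete theorem of~\cite{mishra}, and none of the cited results is used in it.

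Section~2 fixes the model and states the theorem. Section~3 reduces the nullspace to two lines of equations and reads off each motion case. Section~4 draws the consequence for calibration trajectories.

\section{Problem Setup and Observability Matrix}
The state
\[
x=\begin{bmatrix}x_j&y_j&\theta_j&x_{\off}&y_{\off}&\theta_{\off}&b\end{bmatrix}^{\top}\in\mathbb{R}^7
\]
consists of the vehicle pose, the LiDAR extrinsics, and the steering bias. The wheelbase $L>0$, the reference pose $(x_i,y_i,\theta_i)$, the speed $v$, and the measured steering angle $\delta_m$ are known.

Planar vectors are written as complex numbers, with imaginary unit $\ii$:
\[
p=(x_j-x_i)+\ii(y_j-y_i),\qquad r=x_{\off}+\ii y_{\off}.
\]
Angles and curvature:
\[
\psi=\theta_{\off},\qquad \Delta=\theta_j-\theta_i,\qquad \phi=\psi-\theta_i,\qquad
\kappa=\frac{\tan(\delta_m-b)}{L}.
\]
An input $(v,\delta_m)$ is \emph{admissible} if $|\delta_m-b|<\pi/2$. Since the tangent has period $\pi$, this covers every motion for which the model is defined.

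In this notation the vector field $f$ of~\cite{mishra} is
\begin{equation}\label{eq:dyn}
\dot p=v e^{\ii\theta_j},\qquad \dot\theta_j=v\kappa,\qquad \dot r=\dot\psi=\dot b=0,
\end{equation}
and the measurement $h=(h_x,h_y,h_\theta)$ is
\begin{equation}\label{eq:out}
z:=h_x+\ii h_y=(1-e^{\ii\Delta})\,r+e^{\ii\phi}p,\qquad h_\theta=\Delta.
\end{equation}
For a constant input, the observability matrix is
\[
\mathcal{O}(x)=\begin{bmatrix}\nabla h\\ \nabla L_fh\\ \nabla L_f^2h\end{bmatrix}\in\mathbb{R}^{9\times7},
\]
where $L_f$ is the derivative along~\eqref{eq:dyn}. Gradients are taken with the input held fixed, and a condition such as $\delta_m=b$ is substituted afterwards. When two motions are combined, their matrices are stacked.

Write tangent vectors as $(dp,d\theta_j,dr,d\psi,db)\in\mathbb{C}\times\mathbb{R}\times\mathbb{C}\times\mathbb{R}\times\mathbb{R}=\mathbb{R}^7$. With $g=e^{-\ii\psi}(e^{\ii\theta_j}-e^{\ii\theta_i})$, define
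\begin{align*}
v_1&=(g,\,0,\,1,\,0,\,0), & v_2&=(\ii g,\,0,\,\ii,\,0,\,0),\\
v_3&=(-\ii p,\,0,\,0,\,1,\,0), & v_4&=(0,\,0,\,0,\,0,\,1),
\end{align*}
and, for $\kappa\neq0$,
\[
v_{\mathrm{arc}}=\Big(\frac{e^{\ii\theta_j}-e^{\ii\theta_i}}{\kappa}-\ii p,\;0,\;\frac{e^{\ii\psi}}{\kappa},\;1,\;0\Big).
\]

\begin{theorem}[Mishra~\cite{mishra}]
At every state $x$, and for admissible inputs, the observability matrix has the following rank and real nullspace.
\begin{center}
\upshape
\begin{tabular}{llcl}
\hline
Motion & Input & Rank & Nullspace\\
\hline
1) Straight & $v\neq0$, $\delta_m=b$ & $5$ & $\operatorname{span}\{v_1,v_2\}$\\
2) Arc & $v\neq0$, $\delta_m\neq b$ & $6$ & $\operatorname{span}\{v_{\mathrm{arc}}\}$\\
3) Stationary & $v=0$ & $3$ & $\operatorname{span}\{v_1,v_2,v_3,v_4\}$\\
4) Combined & 1) and 2) & $7$ & $\{0\}$\\
\hline
\end{tabular}
\end{center}
With the two inputs of case 4, the system is locally weakly observable at $x$.
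\end{theorem}

The last assertion has its usual meaning~\cite{hk}: in every sufficiently small open neighborhood $V$ of $x$, each state $x'\neq x$ produces a different output from $x$ under some input that keeps both trajectories in $V$.

\section{Nonlinear Observability Analysis}
Differentiating~\eqref{eq:out} along~\eqref{eq:dyn}, and using $\phi+\theta_j=\Delta+\psi$, gives
\begin{equation}\label{eq:key}
\boxed{\;\dot\Delta=v\kappa,\qquad \dot z=v e^{\ii\Delta}w,\qquad\text{where } w=e^{\ii\psi}-\ii\kappa r.\;}
\end{equation}
Both $\kappa$ and $w$ are constant along the motion, so every Lie derivative of $h$ is a smooth function of $(\Delta,z,\kappa,w)$. Conversely, if $v\neq0$, then $\kappa=\dot\Delta/v$ and $w=e^{-\ii\Delta}\dot z/v$ are smooth functions of $(h,L_fh)$. By the chain rule, the nullspace of $\mathcal{O}$ for $v\neq0$ is therefore given exactly by
\[
d\Delta=dz=d\kappa=dw=0.
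\]

The first condition is $d\theta_j=0$, and under it $dz=e^{\ii\phi}(dp+\ii p\,d\psi-g\,dr)$. The third is $db=0$, because $\partial\kappa/\partial b=-\sec^2(\delta_m-b)/L\neq0$, and under it $dw=\ii(e^{\ii\psi}d\psi-\kappa\,dr)$. Hence
\begin{align}
d\Delta=dz=0\quad&\Longleftrightarrow\quad d\theta_j=0,\quad dp=g\,dr-\ii p\,d\psi,\label{eq:pose}\\
d\kappa=dw=0\quad&\Longleftrightarrow\quad db=0,\quad \kappa\,dr=e^{\ii\psi}d\psi.\label{eq:cal}
\end{align}
Condition~\eqref{eq:pose} assigns exactly one pose change to each calibration change $(dr,d\psi,db)$. It remains to see which calibration changes each motion allows.

\subsection*{1) Straight-Line Motion: $v\neq0$, $\kappa=0$}
Condition~\eqref{eq:cal} says that $db=d\psi=0$ and leaves $dr$ free. The choices $dr=1$ and $dr=\ii$ give the basis $v_1,v_2$, so the rank is $5$.

\subsection*{2) Constant-Curvature Motion: $v\neq0$, $\kappa\neq0$}
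Condition~\eqref{eq:cal} says that $db=0$ and $dr=e^{\ii\psi}d\psi/\kappa$, and leaves $d\psi$ free. The choice $d\psi=1$ gives the basis $v_{\mathrm{arc}}$, so the rank is $6$.

\subsection*{3) Stationary Case: $v=0$}
Here $f$ vanishes identically, so only the rows $\nabla h$ remain and~\eqref{eq:pose} is the only condition. All of $dr$, $d\psi$, and $db$ are free. This gives the basis $v_1,\dots,v_4$, so the rank is $3$.

\subsection*{4) Combined Trajectory: $\kappa_1\neq\kappa_2$}
Take any two admissible inputs with nonzero speeds and curvatures $\kappa_1\neq\kappa_2$. A line and an arc are the case $\kappa_1=0$. By~\eqref{eq:cal}, a common null vector satisfies $db=0$ and
\[
\kappa_1\,dr=e^{\ii\psi}d\psi=\kappa_2\,dr.
\]
Thus $dr=d\psi=0$, and the whole vector vanishes by~\eqref{eq:pose}. The rank is $7$.

For observability, apply the two inputs in succession, each for any positive time. By~\eqref{eq:key}, the output on segment $k$ determines $\kappa_k$ and $w_k=e^{\ii\psi}-\ii\kappa_kr$. It therefore determines
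\begin{equation}\label{eq:inv}
b=\delta_{m,1}-\arctan(L\kappa_1),\qquad
r=\ii\,\frac{w_1-w_2}{\kappa_1-\kappa_2},\qquad
e^{\ii\psi}=w_1+\ii\kappa_1r,
\end{equation}
and then~\eqref{eq:out} at the initial time determines the initial $\theta_j$ and $p$. Near $x$, both inputs remain admissible and $e^{\ii\psi}$ determines $\psi$, so no other nearby state produces the same output as $x$. The segments may be arbitrarily short, so the trajectories from $x$ and from any given $x'\in V$ can be kept in $V$. This completes the proof of the theorem.\qed

\subsection*{Agreement with the Expanded Formulas}
The following check is not part of the proof. It confirms that the five basis vectors are the ones listed in~\cite{mishra}. Put $a=\theta_i-\psi$ and $c=\theta_j-\psi$, so that $g=e^{\ii c}-e^{\ii a}$. The components $v_{1,y}$ and $v_{2,y}$ listed there are $\operatorname{Im}g$ and $\operatorname{Im}(\ii g)$ as written, while
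\begin{align*}
v_{1,x}&=\frac{\cos(a-c)+\cos(a+c)-1-\cos2a}{2\cos a}=\cos c-\cos a=\operatorname{Re}g,\\
v_{2,x}&=\frac{\sin(a-c)-\sin(a+c)+\sin2a}{2\cos a}=\sin a-\sin c=\operatorname{Re}(\ii g).
\end{align*}
The vectors $v_3$ and $v_4$ agree as written. The arc vector listed there becomes $v_{\mathrm{arc}}$ on substituting
\[
\frac{L(1+\tan b\tan\delta_m)}{\tan b-\tan\delta_m}=\frac{L}{\tan(b-\delta_m)}=-\frac1\kappa,
\qquad
\frac{\cos\psi}{\cos a}-\sin\theta_i\tan a=\cos\theta_i.
\]
In particular, the singularities of the expanded formulas at $\cos a=0$ are removable.

The theorem concerns $\mathcal{O}$ as defined by Lie derivatives, here and in~\cite[Section~3]{mishra}. The entrywise expansion of $\nabla L_f^2h$ in~\cite[Section~2]{mishra} contains misprints. For example, \eqref{eq:key} gives $\ddot z=\ii v^2\kappa e^{\ii\Delta}w$, so the $x_{\off}$ entry of $\nabla L_f^2h_y$ is $v^2\kappa^2\sin\Delta$, which is printed there with the opposite sign. The ranks and nullspaces reported there are correct, as shown above.

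\section{Conclusion}
The four ranks, their nullspaces, and local weak observability all follow from identity~\eqref{eq:key}. On a moving segment, the measured yaw rate fixes the steering bias and the measured velocity fixes $e^{\ii\psi}-\ii\kappa r$. A second curvature separates the extrinsic yaw from the extrinsic translation, after which the measurement fixes the pose.

Neither segment has to be straight. This is useful because driving exactly straight requires $\delta_m=b$, and $b$ is one of the unknowns. In the noise-free model, any two distinct admissible steering angles, each held at nonzero speed, determine the calibration through~\eqref{eq:inv}, with the extrinsic yaw taken modulo $2\pi$.

\begin{thebibliography}{9}
\bibitem{online}
S.~Mishra, A.~Dhar, S.~Majumdar, and N.~Arulselvan, ``Online joint calibration of steering offset and planar LiDAR extrinsics for wheeled mobile robots,'' arXiv:2608.26789, 2026.

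\bibitem{mishra}
S.~Mishra, ``Observability analysis of joint steering and extrinsic calibration,'' technical report, arXiv:2609.05498, 2026.

\bibitem{hk}
R.~Hermann and A.~J. Krener, ``Nonlinear controllability and observability,'' \emph{IEEE Transactions on Automatic Control}, vol.~22, no.~5, pp.~728--740, 1977.

\bibitem{andreff}
N.~Andreff, R.~Horaud, and B.~Espiau, ``Robot hand-eye calibration using structure-from-motion,'' \emph{International Journal of Robotics Research}, vol.~20, no.~3, pp.~228--248, 2001; arXiv:2311.11808.

\bibitem{censi}
A.~Censi, A.~Franchi, L.~Marchionni, and G.~Oriolo, ``Simultaneous calibration of odometry and sensor parameters for mobile robots,'' \emph{IEEE Transactions on Robotics}, vol.~29, no.~2, pp.~475--492, 2013.

\bibitem{kallasi}
F.~Kallasi, D.~Lodi Rizzini, F.~Oleari, M.~Magnani, and S.~Caselli, ``A novel calibration method for industrial AGVs,'' \emph{Robotics and Autonomous Systems}, vol.~94, pp.~75--88, 2017.

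\bibitem{guo}
C.~X. Guo and S.~I. Roumeliotis, ``IMU-RGBD camera 3D pose estimation and extrinsic calibration: Observability analysis and consistency improvement,'' in \emph{Proc. IEEE International Conference on Robotics and Automation}, 2013, pp.~2935--2942.
\end{thebibliography}

\end{document}
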